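# Fixed Point Clusters for Mixtures of Linear Regressions: Ghost Clusters and Contaminated Starts

Claude

*Autonomous unpublished manuscript*

**Abstract:** The standard search for regression Fixed Point Clusters (FPCs) restarts an iteration from $p+2$ random points, $p$ being the number of regressors, until some start is likely to lie entirely within a cluster. This takes exponentially many runs. We ask what becomes of the other, contaminated starts. We treat mixtures of $k$ regressions with Gaussian regressors, small Gaussian errors, and hyperplanes that meet in a common point above the mean of the regressors. The sample size tends to infinity for fixed $p$.

The answer changes between four and five components. For almost every mixture with $k\le4$ and a tuning constant $c$ slightly above 3, the only stable FPCs of the population are those of the $k$ components, and a single run finds one of them with probability tending to one. The admissible $c$ and error variances do not depend on $p$. For $k=2$ this holds for all proportions if $3<c<c_*\approx5.57$, and $c_*$ cannot be increased. For each $k\ge5$ there is an open set of mixtures in which, for every $c>3$, the limiting probability of finding a component is exponentially small in $p$. The dichotomy comes from Earnshaw's theorem in electrostatics.

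**Keywords:** Clusterwise linear regression; Mixture model; Iterated trimming; Elemental subsets; Global convergence; Coulomb potential.

## 1. Introduction

A subset of a dataset can reproduce itself under outlier rejection without representing any subpopulation. Hennig (2002) calls a subset a Fixed Point Cluster (FPC) if it consists of exactly those points whose squared residuals from its own least squares (LS) fit are at most $c$ times its error variance estimate. Besides the two visible lines of the tone perception data, he finds a third FPC that runs between them. Such compromises will be called ghosts here.

Ghosts matter for computation. Hennig's fixed point algorithm (FPA) fits $p+2$ randomly chosen points, selects all non-outliers with respect to this fit, refits, and continues until the selection is unchanged. He chooses the number of runs so that some start is likely to be clean, i.e., drawn from a single cluster. For a cluster with proportion $w$, this takes about $w^{-(p+2)}$ runs, and he reports that $p>4$ was out of reach. Contaminated starts also end in FPCs, however. If no ghost attracts them, they may end in the true clusters.

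We study this possibility for the mixture

$$y=\mathbf x'\theta_J+\sigma_Ju,\qquad \mathbf x\sim\mathcal N(0,\mathbf I_p),\quad u\sim\mathcal N(0,1),\quad \Pr(J=j)=w_j>0,\tag{1}$$

where $\mathbf x,u,J$ are independent and the slopes $\theta_1,\dots,\theta_k$, $k\ge2$, are distinct. By equivariance, (1) covers all nonsingular Gaussian regressors, provided that the hyperplanes have a common point above the regressor mean. The FPA fits an intercept, as usual.

Earlier theory for FPCs concerns their existence and consistency (Hennig 2003) and the iteration from a preliminary estimator (Johansen and Nielsen 2013). Morgenthaler (1990) and Müller and Garlipp (2005) use local optima of redescending M-estimators as clusters.

For model (1), Shen and Sanghavi (2019) prove local convergence of iterated least trimmed squares, and obtain a global method by starting it from a net in an estimated subspace. Zilber and Nadler (2023) prove that a reweighting method converges from arbitrary starts for two components, one of them more than twice as large as the other. Kwon et al. (2019) prove global convergence of EM for two balanced components, while the result of Kwon and Caramanis (2020) for more components is local. We know of no earlier result on trimming iterations from contaminated starts that covers two balanced, three or four components, or that locates the number of components at which such guarantees end.

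To see what is involved, take the lines $y=x$ and $y=-x$ in equal proportions. For every $c>3$, some horizontal strip is an FPC of the population. It turns out to attract the FPA if $c>c_*\approx5.57$, and to be a saddle if $c<c_*$.

In general, a narrow strip with slope $\theta$ collects a mass proportional to $\sum_jw_j/|\theta-\theta_j|$ when the errors vanish. This is the Coulomb potential of charges $w_j$ at the true slopes. By Earnshaw's (1842) theorem, it has no local maximum off the charges in three dimensions. Four slopes always fit into three dimensions, but five need not.

Panigrahy, Sachdeva and Zhang (2018) used Earnshaw's theorem to exclude spurious optima for neural networks with specially constructed activations. Chen, Li and Song (2020) learn model (1) from sums of inverse powers of residual standard deviations. Here the potential arises from an existing clustering method, whose strip width is chosen by the iteration itself.

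Section 2 describes FPCs as critical points. Section 3 gives conditions that exclude ghosts, and Section 4 treats contaminated starts. The proofs are collected in the appendix.

## 2. Fixed Point Clusters as Critical Points

Let $c>3$ throughout. The proportions $w_j$ together with the slopes, taken up to isometry, are called the *configuration*. Let $\alpha=\min_jw_j$, and let $D\le k-1$ be the dimension of the affine hull of the slopes. A configuration can be placed in $\mathbb R^p$ for any $p\ge D$.

A point $z=(\theta,b,h)$ of $\Omega=\mathbb R^p\times\mathbb R\times(0,\infty)$ defines the residual $r=y-\mathbf x'\theta-b$ and the strip $S(z)=\{|r|\le h\}$. Let $T(z)=(\theta_+,b_+,h_+)$, where $(\theta_+,b_+)$ is the population LS fit conditional on $S(z)$, and $h_+^2$ is $c$ times its mean squared residual on $S(z)$. The fixed points of $T$ are Hennig's *theoretical FPCs*.

The FPA iterates the sample version $T_n$, in which the residual sum of squares is divided by the number of selected points minus $p+1$. Put

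$$\gamma=\frac2{c-1}\in(0,1),\qquad \Phi(z)=h^{-\gamma}E\left(1-r^2/h^2\right)_+.$$

**Lemma 2.1** *Let all $\sigma_j>0$.*

1. *$T$ and $\Phi$ are real analytic, and the sets $\{\Phi\ge\lambda\}$, $\lambda>0$, are compact in $\Omega$.*
2. *$\Phi(Tz)>\Phi(z)$ unless $Tz=z$. The fixed points of $T$ are the critical points of $\Phi$.*
3. *At a fixed point, the Jacobian of $T$ is $\mathbf I+\mathbf A^{-1}\nabla^2\Phi$ with $\mathbf A$ positive definite. Its eigenvalues are nonnegative.*

The underlying minorization is familiar from mean shift with the Epanechnikov kernel (Huang, Fu and Sidiropoulos 2018). Hennig's termination proof uses a related function of subsets.

A theoretical FPC is called *stable* if no eigenvalue of the Jacobian exceeds 1, or equivalently if $\nabla^2\Phi$ is negative semidefinite.

Some notation is needed to compute $\Phi$. For a standard Gaussian $Z$ with density $\varphi$, let

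$$P(H)=\Pr(|Z|\le H),\qquad m(H)=E\big[Z^2\,1(|Z|\le H)\big]=P(H)-2H\varphi(H),$$

$$q(H)=\frac{Hm'(H)}{m(H)}=\frac{2H^3\varphi(H)}{m(H)},\qquad C(H)=\frac{H^2P(H)}{m(H)}=H^2+q(H).$$

The appendix shows that $q$ decreases from 3 to 0, and that $C$ increases from 3 to $\infty$ with $C'>0$. Define $H_c$, $H_*$ and $c_*$ by

$$C(H_c)=c,\qquad q(H_*)=1,\qquad c_*=C(H_*)=1+H_*^2\approx5.57.$$

The FPC of a single regression with error variance $\sigma^2$ has $h=H_c\sigma$ (compare Hennig 2003).

Given $J=j$, we have $r\sim\mathcal N(-b,s_j^2)$, where

$$v_j=\theta_j-\theta,\qquad s_j^2=|v_j|^2+\sigma_j^2.$$

The derivative $\partial_b\Phi=2h^{-\gamma-2}E[r\,1(|r|\le h)]$ has the sign of $-b$, so critical points have $b=0$. Moreover, $\Phi$ is even in $b$, and $\partial_b^2\Phi<0$ at $b=0$. It therefore suffices to study

$$\Psi(\theta,h)=\Phi(\theta,0,h)=h^{-\gamma}\sum_jw_jK(s_j^2/h^2),\qquad K(t)=E(1-tZ^2)_+.$$

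Here $K(H^{-2})=P(H)-m(H)/H^2$ and $K'(H^{-2})=-m(H)$. The function $K$ is smooth on $[0,\infty)$, so $\Psi$ is jointly smooth in $(\theta,h)$ and the $\sigma_j$, including at $\sigma_j=0$.

Write $H_j=h/s_j\in(0,\infty]$, $P_j=P(H_j)$, and so on. Differentiation shows that the critical points are the solutions of

$$\sum_jw_jm_jv_j=0,\qquad \sum_jw_jP_j\left(1-c/C_j\right)=0,\tag{2}$$

and that

$$\nabla_\theta^2\Psi=2h^{-\gamma-2}\sum_jw_jm_j\left(q_j\frac{v_jv_j'}{s_j^2}-\mathbf I\right).\tag{3}$$

If $s_j=0$, the first term in the bracket is read as zero.

By (2), a critical $\theta$ lies in the convex hull of the slopes, and $\min_jH_j\le H_c\le\max_jH_j$. Directions orthogonal to the affine hull form a separate, negative definite block of the Hessian. Thus the critical points and their stability do not depend on $p$.

## 3. Ghost Clusters

### 3.1 Conditions That Exclude Ghosts

Without errors, the components themselves are strips of width zero. Any strip of positive width contains a positive share of every component.

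**Definition 3.1** *Set all $\sigma_j=0$. A **ghost** is a critical point of $\Psi$ with $h>0$ and negative semidefinite Hessian. A configuration without ghosts is **ghost-free** at $c$.*

**Theorem 3.2**

(a) *Every configuration with $k=2$ is ghost-free for $3<c<c_*$. For $c>c_*$ and $w_1=w_2$, there is a ghost with negative definite Hessian.*

(b) *Every configuration with $D\le2$, in particular with $k\le3$, is ghost-free for $3<c\le3+\frac12\alpha^{2/3}$.*

(c) *Fix slopes with $D=3$. For Lebesgue-almost all proportions there is a $c_0>3$ such that the configuration is ghost-free for $3<c<c_0$.*

Hence almost every configuration with $k\le4$ is ghost-free for all $c$ close enough to 3. The exception in (c) is necessary. At the center of a regular tetrahedron with equal proportions, with all $H_j=H_c$, the matrix (3) is a positive multiple of $(q(H_c)/3-1)\mathbf I$. The mixed derivatives vanish, and $\partial_h^2\Psi<0$ because $C'>0$. So this is a ghost for every $c>3$.

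The values $c=6.635$ and $c=10.07$ used in Hennig's examples exceed $c_*$. Choosing $c$ just below $c_*$ costs little, since the FPC of a single regression then still contains more than 96% of its mass. The ranges in (b) and (c) give narrower strips.

### 3.2 The Stable FPCs of a Mixture

Now let all $\sigma_j>0$. An FPC is called *$\eta$-genuine for component $j$* if

$$|\theta-\theta_j|\le\eta\sigma_j,\qquad |b|\le\eta\sigma_j,\qquad |h/\sigma_j-H_c|\le\eta,$$

and component $j$ supplies at least the fraction $1-\eta$ of its mass (of its points, for a dataset).

**Theorem 3.3** *Fix a configuration, $c>3$ and $\eta>0$. There is a $\sigma_0>0$, independent of $p$, such that for all $\sigma_1,\dots,\sigma_k\in(0,\sigma_0]$ each component has a stable $\eta$-genuine theoretical FPC. If the configuration is ghost-free at $c$, there are exactly $k$ stable theoretical FPCs.*

## 4. Contaminated Starts

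A *run* is one application of the FPA to $n$ independent observations from (1), started from a uniformly chosen subset of $p+2$ of them. Probabilities refer to the data and the start together.

### 4.1 Up to Four Components

**Theorem 4.1** *Let the configuration be ghost-free at $c$, and let $\eta>0$. There is a $\sigma_0>0$, independent of $p$, such that for all $\sigma_1,\dots,\sigma_k\in(0,\sigma_0]$ and all $p\ge D$,*

$$\lim_{n\to\infty}\Pr\{\text{the run ends in an FPC that is $\eta$-genuine for some component}\}=1.$$

By Theorem 3.2, this applies to almost every configuration with $k\le4$, for suitable $c$. The probability of a clean start, in contrast, is $\sum_jw_j^{p+2}$.

Consider two components, or three at the vertices of an equilateral triangle, with equal proportions and equal small variances, and with $c$ as in Theorem 3.2. By symmetry, each component is found with limiting probability $1/k$ in every dimension. The approximation by clean starts gives $k^{-(p+2)}$.

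For two equal proportions and $c>c_*$, the conclusion fails for small $\eta$. The nondegenerate ghost persists under small errors by the implicit function theorem, and $T$ contracts a neighborhood of it. The start falls into this neighborhood with positive probability, and for large $n$ the run then stays there.

### 4.2 Five or More Components

**Theorem 4.2** *Let $k\ge5$ and $\eta>0$. There are $\rho,A,\lambda>0$ with the following property. Suppose that the $\theta_j\in\mathbb R^{k-1}\subset\mathbb R^p$ are within $\rho$ of the respective vertices of a regular simplex inscribed in the unit sphere, that $|w_j-1/k|\le\rho$, and that $0<\sigma_j\le\rho$. Then for every $c>3$ and every $p\ge k$,*

$$\limsup_{n\to\infty}\Pr\{\text{some component has a share above }1/k+\eta\text{ in the resulting FPC}\}\le Ae^{-\lambda p}.$$

For small errors, the genuine FPCs of these mixtures exist and are stable by Theorem 3.3. Nevertheless, exponentially many runs are needed to find even one of them with a fixed positive probability.

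The proof constructs a region of hyperplanes that the population iteration cannot leave, whatever the width of the strip. Another rule for choosing the widths would therefore not release it.

## 5. Conclusion

In model (1) with small errors, the need for exponentially many runs depends on the number of components. With at most four and a suitable tuning constant, almost every configuration lets the FPA find a true cluster from a contaminated start. With five or more, there is an open set of configurations for which no $c>3$ achieves this without exponentially many runs.

Three limitations should be noted. The results take $n\to\infty$ for fixed $p$ and give no sample size bound. Theorem 4.1 guarantees one component per run, and does not say that every component of an asymmetric mixture is found with appreciable probability. Finally, Theorem 4.2 concerns the FPA with its usual starts. Other algorithms can recover such mixtures in time polynomial in $p$ (Li and Liang 2018).

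## Appendix

**The functions $q$ and $C$.** We use the following *ratio rule*. If two entire power series have positive coefficients $a_i$ and $b_i$ with $a_i/b_i$ strictly increasing, their quotient has a positive derivative on $(0,\infty)$. Indeed, the numerator of this derivative is $\sum_{i>l}(i-l)(a_ib_l-a_lb_i)\omega^{i+l-1}$.

Put $\omega=H^2$ and

$$M(\omega)=\sum_{i\ge0}\frac{\omega^i}{(2i+3)!!},\qquad M_1(\omega)=\sum_{i\ge0}\frac{\omega^i}{(2i+5)!!}.$$

Differentiation confirms $m(H)=2H^3\varphi(H)M(\omega)$. Thus $q=1/M$ and $C=(1+\omega M)/M$. The coefficient ratios in the last quotient are $2i+3$, so $C'>0$. Since $M_1\le M/5$,

$$3-q=3\omega M_1/M\le\tfrac35\omega,\qquad C\ge3+\tfrac25\omega.\tag{4}$$

**Proof of Lemma 2.1.** Given $J$, the vector $(\mathbf x,y,r)$ is Gaussian with $s_J>0$. Hence all moments on $S(z)$ are analytic in $z$. Since $(\mathbf x,y)$ has a positive density, the LS fit is unique and has positive residual variance. So $T$ and $\Phi$ are analytic.

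We have $\Phi\le h^{-\gamma}$ and $\Phi\le h^{1-\gamma}/\min_js_j$. On $\{\Phi\ge\lambda\}$, these inequalities bound $h$ from above, $h$ from below, and $\theta$. Then $b$ is bounded too, because $\Phi\to0$ as $|b|\to\infty$. This proves compactness.

With $r$ and $h$ belonging to $z$, let

$$G(z,\tilde z)=h^{-\gamma}E\big[(1-r^2/h^2)\,1_{S(\tilde z)}\big].$$

Then $G(z,\tilde z)\le\Phi(z)$, with equality for $\tilde z=z$. Because $1+2/\gamma=c$, the only critical point of $G(\cdot,\tilde z)$ is $T\tilde z$, and it is a nondegenerate global maximum. Also $\nabla\Phi(z)=\nabla_1G(z,z)$. This gives the second statement.

At a fixed point put $\mathbf A=-\nabla_1^2G$. Differentiating $\nabla\Phi(z)=\nabla_1G(z,z)$ and $\nabla_1G(Tz,z)=0$ gives the Jacobian $\mathbf A^{-1}(\mathbf A+\nabla^2\Phi)$. The bracket is positive semidefinite, because $\Phi-G(\cdot,z)$ has a minimum at $z$. ∎

**Proof of Theorem 3.2.** All $\sigma_j$ are zero.

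*Part 1: Two components.* Scale so that $|\theta_1-\theta_2|=1$. At a critical point, (2) gives $s_1,s_2>0$, $s_1+s_2=1$ and $w_1m_1s_1=w_2m_2s_2$. Hence $w_jm_j/H_j^2$ is proportional to $s_j$, and the second equation of (2) becomes

$$c=s_1C_1+s_2C_2.\tag{5}$$

Move along the curve $h\,e^{\tau t}$, $s_j(1-\tau u_j)$, where $s_1u_1+s_2u_2=0$, and put $f_j=t+u_j$. The pair $(f_1,f_2)$ ranges over $\mathbb R^2$. At $\tau=0$, the first two derivatives of $\log H_j$ are $f_j$ and $u_j^2$. The first two derivatives of $K(H^{-2})$ with respect to $\log H$ are $2m/H^2$ and $2(q-2)m/H^2$.

For $F=h^\gamma\Psi$, criticality gives $h^\gamma\Psi''=F''-\gamma tF'$. As $\sum s_jf_j=t$ and $\sum s_ju_j^2=\sum s_jf_j^2-t^2$, the derivative $\Psi''$ is a positive multiple of

$$Q(f)=\sum_js_j(q_j-1)f_j^2-(1+\gamma)\Big(\sum_js_jf_j\Big)^2.$$

For equal proportions, the midpoint with $H_1=H_2=H_c$ is critical. If $c>c_*$, then $q_j<1$ and $Q$ is negative definite.

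Now suppose that $c<c_*$ and $Q\le0$ at some critical point. By (5) we may assume $H_2<H_*$, that is, $q_2>1$. Taking $f\ne0$ with $\sum s_jf_j=0$ shows $q_1<1$, that is, $H_1>H_*$. The determinant of $Q$ is

$$s_1s_2(q_1-1)(q_2-1)\Big(1-(1+\gamma)\sum_j\frac{s_j}{q_j-1}\Big)\ge0.$$

Therefore $\sum_js_j/(q_j-1)\ge1/(1+\gamma)>1/2$. Using $s_j=h/H_j$, this inequality and (5) give, respectively,

$$\frac{3-q_2}{H_2(q_2-1)}>\frac{3-q_1}{H_1(1-q_1)},\qquad \frac{c_*-C_2}{H_2}>\frac{C_1-c_*}{H_1}.$$

All four terms are positive. Multiplication yields $W(H_2^2)>W(H_1^2)$, where

$$W(\omega)=\frac{(3-q)(c_*-C)}{\omega(q-1)}.$$

We show that $W$ is increasing, which is a contradiction. Let $\omega_*=H_*^2$, so that $M(\omega_*)=1$, and let

$$\Delta(\omega)=\frac{M(\omega_*)-M(\omega)}{\omega_*-\omega}=\sum_{i\ge0}\omega^i\sum_{l\ge0}\frac{\omega_*^l}{(2i+2l+5)!!}.$$

Then $q-1=(\omega_*-\omega)\Delta/M$ and $c_*-C=(\omega_*-\omega)-(q-1)$. With (4),

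$$W=3\left(\frac{M_1}{\Delta}-\frac{M_1}{M}\right).$$

The coefficient ratios of $\Delta$ to $M_1$ are $\sum_l\omega_*^l(2i+5)!!/(2i+2l+5)!!$, which decrease in $i$. Those of $M$ to $M_1$ are $2i+5$, which increase. By the ratio rule, $W$ is increasing. This proves (a).

*Part 2: Slopes in a plane.* Put $\epsilon=c-3$. From $m/H^2\le2\varphi(0)H/3\le0.27H$ and (4),

$$P(1-c/C)=\frac m{H^2}(C-c)\ge-0.27H\left(\epsilon-\tfrac25H^2\right)_+\ge-0.17\,\epsilon^{3/2}.$$

By (2), every critical point therefore satisfies

$$w_jP_j(1-c/C_j)\le0.17\,\epsilon^{3/2}\qquad\text{for all }j.\tag{6}$$

At a ghost, the trace of (3) over the directions of the affine hull gives $\sum_jw_jm_j(q_j-D)\le0$. If $D\le2$, then $q_j\le2$ for some $j$. By (4), $H_j^2\ge5/3$, so $P_j\ge0.8$ and $C_j\ge11/3$.

If $\epsilon\le\frac12\alpha^{2/3}$, then $\epsilon\le0.315$, because $\alpha\le1/2$. The left side of (6) is then at least $0.076\alpha$, and the right side is at most $0.061\alpha$. This contradiction proves (b).

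*Part 3: Slopes in three dimensions.* Consider $V(\theta)=\sum_jw_j/|\theta-\theta_j|$ on the affine hull with the slopes removed. The derivative of $\nabla V$ with respect to $w\in(0,\infty)^k$ is onto, since the $v_j$ span $\mathbb R^3$. By the parametric transversality theorem, for almost all $w$ every critical point of $V$ is nondegenerate (this argument is classical; see Morse and Cairns 1969). By homogeneity, the same holds for almost all $w$ with sum 1. Fix such a $w$.

Suppose there are ghosts along a sequence $c\downarrow3$. By (6), all $H_j\to0$. Hence $q_j\to3$ and $m_j\sim\frac23\varphi(0)h^3s_j^{-3}$.

Pass to a subsequence along which $\theta$ converges. The limit is not one of the $\theta_j$, since the $j$-th term would then dominate the first equation of (2). Divide that equation and the sum in (3) by $h^3$. The limit is seen to be a critical point of $V$ at which

$$\nabla^2V=\sum_jw_js_j^{-3}\left(3v_jv_j'/s_j^2-\mathbf I_3\right)$$

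is negative semidefinite. This matrix has trace zero, so it vanishes. That contradicts nondegeneracy and proves (c). ∎

**Proof of Theorem 3.3.** Everything takes place in the affine hull, so no constant depends on $p$.

*Part 1: There is an $h_0>0$, independent of the $\sigma_j$, such that every theoretical FPC with $h\le h_0$ is $\eta$-genuine.*

Take a sequence of FPCs with $h\to0$. Along a subsequence, $H_j\ge H_c$ for a fixed $j$, so $\theta\to\theta_j$. For $i\ne j$ we then have $H_i=O(h)$, $P_i=O(h)$ and $m_i=O(h^3)$. By (2), $|v_j|=O(h^3)$ and $H_j\to H_c$. Hence $h/\sigma_j\to H_c$, and the share of component $j$ tends to 1.

*Part 2: If the configuration is ghost-free and $h_1>0$, then all stable FPCs have $h\le h_1$ once $\max_j\sigma_j$ is small.*

At a critical point, $\theta$ lies in the convex hull and $h\le H_c\max_js_j$. Stable FPCs with $h>h_1$ and $\max_j\sigma_j\to0$ would thus have a convergent subsequence. Its limit would be a ghost, by the joint smoothness of $\Psi$.

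*Part 3: Existence and uniqueness.* As $\sigma_j\to0$,

$$\sigma_j^\gamma\,\Psi(\theta_j+\sigma_j\xi,\sigma_jH)\to w_jH^{-\gamma}K\big((1+|\xi|^2)/H^2\big)$$

locally in $C^2$, since the other components contribute $O(\sigma_j)$ together with their derivatives. The limit has a critical point at $(0,H_c)$. Its Hessian there is negative definite, by (3), evenness in $\xi$, and $C'>0$.

For small $\sigma_j$ there is therefore exactly one critical point in a fixed neighborhood of $(0,H_c)$. It is stable, and it is $\eta$-genuine by Part 1. Decrease $\eta$ so that this neighborhood contains every FPC that is $\eta$-genuine for $j$. Parts 1 and 2 then complete the proof. ∎

Two lemmas prepare the results of Section 4. They hold for every configuration with all $\sigma_j>0$. The first follows the pattern of Absil, Mahony and Andrews (2005) and Lee et al. (2016).

**Lemma A.1** *For Lebesgue-almost every $z_0\in\Omega$, the sequence $z_l=T^lz_0$ converges to a stable theoretical FPC.*

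*Proof.* By Lemma 2.1, every orbit has a limit point $z^*$, and $Tz^*=z^*$. Near $z^*$ the functions $G(\cdot,z)$ are uniformly strongly concave. Hence, for some $a_1>0$ and all $z$ near $z^*$,

$$\Phi(Tz)-\Phi(z)\ge a_1|Tz-z|^2,\qquad a_1|\nabla\Phi(z)|\le|Tz-z|.$$

Łojasiewicz's inequality for analytic functions states that $|\Phi(z)-\Phi(z^*)|^\mu\le L|\nabla\Phi(z)|$ near $z^*$, for some $\mu\in(0,1)$ and $L$.

Let $e_l=\Phi(z^*)-\Phi(z_l)$, which is positive unless the orbit has stopped. While $z_l$ is near $z^*$,

$$e_l^{1-\mu}-e_{l+1}^{1-\mu}\ge(1-\mu)e_l^{-\mu}(e_l-e_{l+1})\ge a_2|z_{l+1}-z_l|$$

with $a_2>0$. Summation shows that an orbit which comes close enough to $z^*$ stays close and has finite length. So $z_l\to z^*$.

Let $z^*$ be unstable. The Jacobian is self-adjoint for the inner product defined by $\mathbf A$. Write vectors as $d=d_0+d_1$, where $d_0$ belongs to the eigenvalues in $[0,1]$, and $d_1$ to the others, which are at least $1+5\epsilon$ for some $\epsilon>0$. On a small open ball $B$ around $z^*$, the map $T$ minus its linearization is $\epsilon$-Lipschitz in the corresponding norm.

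Suppose the difference $d$ of two points of $B$ has $|d_1|\ge|d_0|$. The difference $\tilde d$ of their images then satisfies

$$|\tilde d_1|\ge(1+3\epsilon)|d_1|,\qquad |\tilde d_0|\le(1+2\epsilon)|d_1|.$$

By iteration, two distinct such points cannot both remain in $B$ forever. The points whose orbits remain in $B$ therefore lie on a Lipschitz graph of positive codimension, which is a null set. Countably many such balls cover the unstable FPCs.

It remains to show that preimages of null sets under $T$ are null. Since $T$ is analytic and $\Omega$ is connected, it suffices that the Jacobian determinant does not vanish identically. Substituting $r=h\tau$, $|\tau|\le1$, shows that the conditional moments on $S(z)$ extend analytically to $h=0$, and that

$$E[(1,\mathbf x')'r\mid S(z)]=O(h^2),\qquad E[r^2\mid S(z)]=h^2/3+O(h^4).$$

The second moment matrix of $(1,\mathbf x')'$ given $r=0$ is nonsingular. Thus $T$ extends analytically as $(\theta,b,\sqrt{c/3}\,h)+O(h^2)$, and its Jacobian determinant at $h=0$ is $\sqrt{c/3}$. ∎

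By exchangeability, we may start the run from the first $p+2$ observations of an infinite sample. Their fit $z_0$ does not depend on $n$. It has a positive density on $\Omega$, because, given the regressors, the LS coefficients and the signed residual length are an invertible linear function of the responses.

Strips form a Vapnik–Chervonenkis class. By the Glivenko–Cantelli theorem for such classes with integrable envelopes (van der Vaart and Wellner 1996), almost surely all sample moments of order at most two converge uniformly over strips, also within each component. In particular, $T_n\to T$ uniformly on compact sets.

**Lemma A.2** *Almost surely, for all large $n$ the run stays in the compact set $\mathcal K=\{\Phi\ge\Phi(z_0)/2\}$ and ends at a fixed point $\hat z_n$ of $T_n$. Every limit point $z$ of $(\hat z_n)$ is a theoretical FPC with $\Phi(z)\ge\sup_l\Phi(T^lz_0)$.*

*Proof.* Let

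$$\Phi_n(z)=\frac{h^{-\gamma}}n\Big(\sum_{i=1}^n(1-r_i^2/h^2)_+-(p+1)\Big).$$

Then $\Phi_n\to\Phi$ uniformly on compact sets. For large $n$ and $z\in\mathcal K$, the minorization in the proof of Lemma 2.1 gives $\Phi_n(T_nz)>\Phi_n(z)$ unless $T_nz=z$.

Since $T\mathcal K\subset\mathcal K$, the set $T_n\mathcal K$ lies in a fixed compact neighborhood of $\mathcal K$ for large $n$. On this neighborhood, $\Phi_n(z)\ge\Phi_n(z_0)$ implies $z\in\mathcal K$ for large $n$. By induction the run stays in $\mathcal K$. It ends because there are only finitely many subsets.

The last claim follows from $T_n\hat z_n=\hat z_n$ and $\Phi_n(\hat z_n)\ge\Phi_n(T_n^lz_0)\to\Phi(T^lz_0)$. ∎

**Proof of Theorem 4.1.** Take $h_0$ from Part 1 of the proof of Theorem 3.3, with $\eta/2$ in place of $\eta$. Choose $h_1$ such that

$$\alpha K(H_c^{-2})h_1^{-\gamma}>h_0^{-\gamma},$$

and choose $\sigma_0$ by Part 2 of that proof. None of these choices depends on $p$.

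Every critical point has $\max_jH_j\ge H_c$, and hence $\Phi\ge\alpha K(H_c^{-2})h^{-\gamma}$. So every stable FPC has $\Phi>h_0^{-\gamma}$.

By Lemmas A.1 and A.2, almost surely every limit point of $(\hat z_n)$ is a theoretical FPC with $\Phi>h_0^{-\gamma}$. Since $\Phi\le h^{-\gamma}$, it has $h<h_0$ and is $\eta/2$-genuine. Thus, almost surely, $\hat z_n$ is $\eta$-genuine for all large $n$. ∎

**Proof of Theorem 4.2.** Let $D=k-1\ge4$. The *reference mixture* is the regular simplex with $w_j=1/k$ and $\sigma_j=0$. It satisfies

$$|\theta_j|=1,\qquad \sum_jw_j\theta_j=0,\qquad \sum_jw_j\theta_j\theta_j'=\mathbf I_D/D.$$

Split $\mathbf x=(\mathbf x_1,\mathbf x_2)$ and $\theta=(\xi,\theta^\perp)$ according to $\mathbb R^D\times\mathbb R^{p-D}$. Put $X=(1,\mathbf x_1')'$, $\beta=(b,\xi')'$ and $R=|\theta^\perp|$. We show that, for small $\delta$ and then small $\rho$, the map $T$ sends

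$$\mathcal C=\{z\in\Omega:\ |\beta|\le\delta(1+R/2)\}$$

into its interior. All constants below depend only on $k$ and $\eta$.

*Part 1: The form of one step.* We have $r=y-X'\beta-Rt$, where $t$ is a standard Gaussian coordinate of $\mathbf x_2$, independent of $(X,y)$. The other coordinates of $\mathbf x_2$ receive zero LS coefficients. Put

$$\epsilon=(1+R^2)^{-1/2},\qquad H=\epsilon h,\qquad \tilde\beta=(\tilde b,\tilde\xi')'=\epsilon\beta,$$

$$\tilde r=\epsilon r=\epsilon y-X'\tilde\beta-\sqrt{1-\epsilon^2}\,t.$$

The last expression also defines $\tilde r$ for $\epsilon=0$. From now on $P,m,q,C$ are evaluated at $H$. Let $\kappa=2H\varphi(H)/P=q/C\in(0,1)$.

For a polynomial $F$ in $(X,y)$, let $\Lambda_F(\tau)$ be $E[F\mid\tilde r=\tau]$ times the density of $\tilde r$ at $\tau$. With all integrals taken over $[-H,H]$, define

$$\Gamma=\frac1P\int\Lambda_{XX'},\qquad g=\frac1P\int\Lambda_{Xy},\qquad f=\frac1m\int\tau\Lambda_X,$$

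$$d=-\frac1m\int\tau\,\partial_\tau\Lambda_1,\qquad \ell_F=\frac1P\int\partial_\tau\Lambda_F.$$

We seek the new LS residual in the form $(1-a)r+ae$, with $e=y-X'\zeta$. This means

$$\beta_+=(1-a)\beta+a\zeta,\qquad R_+=|1-a|R.\tag{7}$$

Gaussian integration by parts in $t$ gives $E[tF\psi(\tilde r)]=\epsilon R\int_{\mathbb R}\psi\,\partial_\tau\Lambda_F$ for bounded $\psi$. The normal equations for $t$ and $X$ therefore hold if

$$(1-a)md=a\epsilon P\ell_e,\qquad (1-a)mf+a\epsilon P(g-\Gamma\zeta)=0.$$

As $\ell_e=\ell_y-\ell_X'\zeta$, it suffices to solve

$$\Gamma\zeta=g+\frac{\ell_e}{d}\,f,\qquad \frac{1-a}a=\frac{\epsilon P\ell_e}{md}.\tag{8}$$

*Part 2: Bounds that are uniform in $H$.* Given $J=j$, the vector $(\mathbf x_1,y,\tilde r)$ is Gaussian. Its mean and covariance are polynomial in $\epsilon$, $\tilde\beta$ and the mixture parameters, and

$$\operatorname{Var}(\tilde r\mid J=j)=1-\epsilon^2+|\epsilon\theta_j-\tilde\xi|^2+\epsilon^2\sigma_j^2.$$

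This is close to 1 for all $\epsilon\in[0,1]$ if $|\tilde\beta|$ and $\rho$ are small. On this range, each derivative of $\Lambda_F$ in $\tau$ and the parameters is $O(e^{-\tau^2/4})$.

For such a function $\psi$, we have $\int_{-H}^H\psi=O(\min(H,1))$ and $\int_{-H}^H\tau\psi=O(\min(H,1)^3)$. These are the exact orders of $P$ and $m$. Hence $\Gamma,g,f,d,\ell_X,\ell_y$ and their parameter derivatives up to order two are bounded uniformly in $H>0$.

For the reference mixture with $\tilde\beta=0$, and any $\epsilon$ and $H$,

$$d=1,\quad f=g=\ell_X=0,\quad \ell_y=\epsilon\kappa,\quad \Gamma=\operatorname{diag}\big(1,(1-\epsilon^2\kappa/D)\mathbf I_D\big).$$

So, for small $|\tilde\beta|$ and $\rho$, the first equation of (8) has a unique solution $\zeta$. Both $\zeta$ and $\ell_e$ have parameter derivatives up to order two that are bounded uniformly in $H$. At the points just described, $\zeta=0$ and $\ell_e=\epsilon\kappa$.

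*Part 3: The size of $\zeta$.* For the reference mixture, (8) gives $\Gamma\zeta=g+\epsilon\kappa f$ to first order in $\tilde\beta$.

First vary $\tilde b$. The slope components of $g$ and $f$ remain zero because $\sum w_j\theta_j=0$. To first order, their intercept components are $\epsilon\kappa\tilde b$ and $-\tilde b$. These cancel in $g+\epsilon\kappa f$.

Now vary $\tilde\xi$, with $\tilde b=0$. The intercept components vanish by symmetry. Put $n_j=\epsilon\theta_j-\tilde\xi$, $\lambda_j^2=1-\epsilon^2+|n_j|^2$ and $H_j=H/\lambda_j$. The slope components are

$$f=\frac1m\sum_jw_jm(H_j)\,n_j,\qquad g=\frac1P\sum_jw_j\Big(P(H_j)\,\theta_j-2H_j\varphi(H_j)\frac{\theta_j'n_j}{\lambda_j^2}\,n_j\Big).$$

To first order, $H_j=H(1+\epsilon\theta_j'\tilde\xi)$, and therefore

$$f=\Big(\frac{q\epsilon^2}D-1\Big)\tilde\xi,\qquad g=\epsilon\kappa\Big(1+\frac{2-\epsilon^2(3-H^2)}D\Big)\tilde\xi.$$

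The slope component of $\zeta$ is thus, to first order,

$$\epsilon\,\frac{\kappa\,\big(2+\epsilon^2(C-3)\big)}{D-\epsilon^2\kappa}\;\tilde\xi.$$

The fraction is nonnegative and at most $3/4$. For $D\ge4$, the upper bound follows from $2\kappa+\epsilon^2(q-\frac94\kappa)\le3$. This inequality is linear in $\epsilon^2$, and it holds at $\epsilon^2=0$ and $\epsilon^2=1$ because $\kappa<1$ and $q<3$.

By Taylor's theorem and Part 2,

$$|\zeta|\le\tfrac34|\tilde\beta|+O(|\tilde\beta|^2+\rho).$$

On $\mathcal C$ we have $|\tilde\beta|\le\delta\sqrt5/2$, and $\frac34\cdot\frac{\sqrt5}2<0.84$. Choosing $\delta$ small and then $\rho\le\delta$ small gives $|\zeta|\le0.9\,\delta$ on $\mathcal C$.

*Part 4: The size of $a$, and invariance.* At $\epsilon=0$, the variable $\tilde r$ is a function of $(X,t)$. With $\bar\theta=\sum w_j\theta_j$, the variable $y-\mathbf x_1'\bar\theta$ has mean zero given $(X,t)$. Hence $\zeta=(0,\bar\theta')'$ solves the first equation of (8), and $\ell_e=0$, for every $\tilde\beta$ and every mixture considered. Together with the bound on second derivatives, this gives

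$$\ell_e=\epsilon\,(\kappa+O(\delta))\qquad\text{on }\mathcal C.$$

If $\kappa\ge1/2$, the right side of the second equation in (8) is positive. If $\kappa<1/2$, then $P/m=1/(1-\kappa)<2$, and that right side is at least $-O(\delta)$. For small $\delta$, (8) thus has a solution with $0<a<1.02$.

For such $a$ we have $|1-a|+0.9a<1$. By (7),

$$|\beta_+|\le\delta R_+/2+\delta\,(|1-a|+0.9a)<\delta(1+R_+/2).$$

So $T$ maps $\mathcal C$ into its interior.

By the estimate of Part 2, component $j$ has mass $w_jP\,(1+O(\delta))$ in every strip from $\mathcal C$. For small $\delta$, its share is therefore below $1/k+\eta/2$.

*Part 5: The start.* Let $\mathbf X$, $\mathbf X_2$ and $\mathbf y$ collect $X'$, $\mathbf x_2'$ and $y$ for the $N=p+2$ starting points. Let $\Pi$ be the projection onto the orthogonal complement of the columns of $\mathbf X$. In the initial fit, $\theta^\perp$ is the LS coefficient of $\Pi\mathbf y$ on $\Pi\mathbf X_2$, and

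$$\beta=(\mathbf X'\mathbf X)^{-1}\mathbf X'\mathbf y-(\mathbf X'\mathbf X)^{-1}\mathbf X'\mathbf X_2\theta^\perp.$$

Given $(\mathbf X,\mathbf y)$, the Gaussian matrices $\mathbf X'\mathbf X_2$ and $\Pi\mathbf X_2$ are independent. Conditionally on $(\mathbf X,\mathbf y,\theta^\perp)$, the second term is therefore $\mathcal N(0,R^2(\mathbf X'\mathbf X)^{-1})$.

Decrease $\rho$ so that $|\bar\theta|\le\delta/4$. By Bernstein's inequality in the fixed dimension $D+1$, outside an event of probability exponentially small in $N$,

$$\mathbf X'\mathbf X\ge\tfrac N2\mathbf I,\qquad |\mathbf X'\mathbf y|\le N\delta/2.$$

The first term of $\beta$ then has norm at most $\delta$. The second has norm at most $\delta R/2$, unless a $\chi^2_{D+1}$ variable exceeds $N\delta^2/8$. Hence

$$\Pr(z_0\notin\mathcal C)\le Ae^{-\lambda p}.$$

Finally, let $z_0\in\mathcal C$ and take $\mathcal K$ from Lemma A.2. The set $T(\mathcal K\cap\mathcal C)$ is a compact subset of the interior of $\mathcal C$. By uniform convergence, almost surely $T_n(\mathcal K\cap\mathcal C)\subset\mathcal C$ for large $n$, so the whole run stays in $\mathcal K\cap\mathcal C$. On this compact set the sample shares converge uniformly to the population shares. They are therefore eventually below $1/k+\eta$. ∎
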